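\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\rho_\infty}
\newcommand{\HH}{\mathcal{H}}

\title{A sharp trade-off between short- and long-timescale correlation transfer
in regularly firing phase oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much can be gained, in the transfer of input correlations to spike
counts, by choosing the phase-resetting curve (PRC) freely. For two identical
uncoupled phase oscillators driven by white noises with fixed correlation
$0<c<1$, we bound the count correlation in a finite window in terms of the count
correlation $\ri$ over long times. The error in the bound vanishes with the
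coefficient of variation (CV) of the interspike intervals, uniformly over PRCs,
noise amplitudes and window lengths. In this limit the bound is sharp whenever
$\ri$ is at least the Type II value $1-\sqrt{1-c^2}$. At weak noise, the Type I
to Type II family of Barreiro, Shea-Brown and Thilo attains it in all windows at
once and, up to scaling and reflection, no other fixed PRC does so. Again for
small CV, an oscillator that beats a member of this family by a fixed margin over
long times, at matched rate and CV, cannot take a lasting lead before about
$0.0648/\mathrm{CV}^2$ interspike intervals. This constant is optimal as $c\to0$.
\end{abstract}

\section{Introduction}

Neurons that share part of their input fire in a correlated way. How much of the
shared signal appears in their spikes depends on the dynamics of the cells, and
also on how long a downstream circuit listens. Both effects are captured by the
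correlation coefficient
\[
\rho_T=\frac{\mathrm{Cov}(n_1,n_2)}{\sqrt{\mathrm{Var}(n_1)\mathrm{Var}(n_2)}}
\]
of the two spike counts in a window of length $T$, and by its limit $\ri$ for long
windows.

Barreiro, Shea-Brown and Thilo~\cite{BST} studied $\rho_T$ for phase oscillators
with the PRCs
\begin{equation}\label{e.family}
Z_\alpha(\theta)=-\alpha\sin\theta+(1-\alpha)(1-\cos\theta),\qquad 0\le\alpha\le1 .
\end{equation}
They found a reversal: the Type I curve ($\alpha=0$) passes on more correlation in
long windows, and the Type II curve ($\alpha=1$) passes on more in short ones. The
family \eqref{e.family} was chosen to interpolate between two normal forms. Is the
reversal a limitation of that choice? Could a PRC with more harmonics, or with
fine structure tuned to the noise, do better on both timescales?

The closest earlier work treats a fixed PRC at weak noise. The stationary density
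of the phase difference was found in~\cite{NAK,ME}. From it, Abouzeid and
Ermentrout~\cite{AE11} derived $\ri$, and $\rho_T$ for windows of at most one
period, at arbitrary input correlation $c$. They evaluated these for
first-harmonic PRCs, obtaining $\ri=1-\sqrt{1-c^2}$ for Type II. Their formulas
tie the peak height of the density, and so the slope of $\rho_T$ at $T=0$, to
$\ri$. A window of positive length, however, sees the shape of the density as
well. Optimization over PRCs was carried out in~\cite{AE09,HAGN} for a different
quantity, the Lyapunov exponent under identical inputs, using Euler--Lagrange
equations with constraints on the size and smoothness of the PRC.

In this study we show that, for regularly firing cells, the family
\eqref{e.family} cannot be improved on both timescales. Measure time in mean
interspike intervals (ISIs) and fix $0<c<1$. For a fixed window $0<T\le1/2$, our
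bound reads
\begin{equation}\label{e.intro}
T(1-T)\,\rho_T\;\le\;
\frac2\pi\int_0^T\arctan\Big(\frac{1-\ri}{1-c}\,\tan\pi a\Big)\,da-T^2+o(1)
\end{equation}
as $\mathrm{CV}\to0$, with equality for every $Z_\alpha$ at weak noise.
Theorem~\ref{t.main} gives the version for all windows. The input correlation need
not be small, and the error is uniform over all PRCs and noise amplitudes. In
particular, the bound covers PRCs that vary so rapidly that the usual weak-noise
averaging does not apply.

We first show that any oscillator with small CV has nearly the phase-difference
law given by weak-noise theory for some \emph{effective} PRC. We then prove an
extremal inequality: among such laws with a given peak height, the one that comes
from the first harmonic puts the most mass on every centered arc. These are the
two main steps. Finally we pass to spike counts, and deduce a lower bound on the
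timescale at which the reversal can be completed.

\section{Phase models and the trade-off curve}

\subsection{Phase models}

A \emph{model} consists of $\omega,\sigma>0$ and a smooth $2\pi$-periodic PRC
$Z\not\equiv0$ with $Z(0)=0$. The two cells obey the Stratonovich equations
\begin{equation}\label{e.model}
d\theta_i=\omega\,dt+\sigma Z(\theta_i)\circ dW^i,\qquad
W^i=\sqrt{1-c}\,B^i+\sqrt c\,B^0,\qquad i=1,2,
\end{equation}
where $B^0,B^1,B^2$ are independent Brownian motions. A cell spikes when its phase
reaches a multiple of $2\pi$. Such points are crossed only forward. The pair has a
unique stationary law (Section~\ref{s.basic}), in which all correlations are
computed.

We rescale time so that the mean ISI is $1$, and write $\eps$ for the CV of the
ISIs. The input correlation $c\in(0,1)$ is fixed throughout. Outside the appendix,
constants $C$ and those implied by $O(\cdot)$ depend only on $c$.

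By the \emph{weak-noise limit} we mean $\sigma/\sqrt\omega\to0$ with $Z$ fixed.
This is only one way to have $\eps\to0$. For example, take $Z=\sin m\theta$ with
$\sigma/\sqrt\omega$ fixed and $m\to\infty$. An ISI is then a sum of $2m$
independent, identically distributed passage times, and firing becomes regular
even though the It\^o drift $\sigma^2ZZ'/2$ is much larger than $\omega$.

\subsection{Bounds on spike count correlation}

Let $d(x)$ be the distance from $x$ to the nearest integer, and let $G$ be a
standard normal variable. For a window $T>0$, put
\begin{equation}\label{e.window}
v=\eps^2T,\qquad Y=d\big(T+\sqrt v\,G\big),\qquad V=v+\E[Y(1-Y)] .
\end{equation}
For $u\ge1$ and $0\le a\le1/2$, let
\begin{equation}\label{e.FJ}
F_u(a)=\frac2\pi\arctan(u\tan\pi a),\qquad
J(u)=\E\Big[\int_0^YF_u(a)\,da-Y^2\Big].
\end{equation}
Here $F_u(a)$ is the mass given to $[-a,a]$ by the wrapped Cauchy density
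$u/(1+(u^2-1)\sin^2\pi x)$, whose peak height is $u$. The \emph{trade-off curve} is
\begin{equation}\label{e.Gamma}
\Gamma_T(\rho)=\frac1V\Big[\rho v+J\Big(\frac{1-\rho}{1-c}\Big)\Big],\qquad\rho\le c .
\end{equation}
It depends only on $c$, $T$ and $\eps$. We will see that $\ri\le c$ in every model.

\begin{theorem}\label{t.main}
Fix $0<c<1$.
\begin{enumerate}
\item[(i)] There is a function $\eta_c$, with $\eta_c(\eps)\to0$ as $\eps\to0$,
such that for every model and every $T>0$,
\begin{equation}\label{e.main}
\frac{\ri v}{V}-\eta_c(\eps)\;\le\;\rho_T\;\le\;\Gamma_T(\ri)+\eta_c(\eps).
\end{equation}
\item[(ii)] For each $Z_\alpha$, $\sup_{T>0}|\rho_T-\Gamma_T(\ri)|\to0$ in the
weak-noise limit. More generally, let $1-\sqrt{1-c^2}\le\rho\le c$. Each of the two
bounds in \eqref{e.main} is attained in the limit, uniformly in $T$, by a sequence
of models with $\eps\to0$ and $\ri\to\rho$.
\item[(iii)] If a fixed PRC $Z$ has $\rho_T-\Gamma_T(\ri)\to0$ in the weak-noise
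limit for one fixed noninteger $T$, then $Z(\theta)$ is a multiple of
$Z_\alpha(\theta)$ or $Z_\alpha(-\theta)$ for some $\alpha\in[0,1]$.
\end{enumerate}
\end{theorem}

For fixed $T\le1/2$ we have $v\to0$ and $Y\to T$, and the upper bound becomes
\eqref{e.intro}.

\section{The phase difference of regularly firing cells}

\subsection{A phase built from exit time moments}

Estimates made in the variable $\theta$ involve derivatives of $Z$, which we do not
control. We therefore use the mean-return-time phase of~\cite{SP}. For
$0\le\theta\le2\pi$, let $\Phi(\theta)$ be the mean passage time from $0$ to
$\theta$, and extend it by $\Phi(\theta+2\pi)=\Phi(\theta)+1$. This is an
increasing homeomorphism of the line (Section~\ref{s.basic}). Set
\[
\phi^i_t=\Phi(\theta_i(t)),\qquad M^i_t=\phi^i_t-\phi^i_0-t .
\]
The mean passage time of $\phi^i$ from $x$ to $y>x$ is $y-x$, and the count in
$(0,T]$ is $n_i=\lfloor\phi^i_T\rfloor-\lfloor\phi^i_0\rfloor$. We drop the index
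$i$ when only one cell is involved.

\begin{lemma}\label{l.moments}
In every model, $M^1$ and $M^2$ are continuous martingales, and the following hold.
\begin{enumerate}
\item[(a)] From any starting phase,
\[
|\E M_t^2-\eps^2t|\le2\eps^2,\qquad
\E(\langle M\rangle_t-\eps^2t)^2\le C\eps^4(1+t),\qquad
\E M_t^4\le C\eps^4(1+t)^2 .
\]
\item[(b)] If $M_t(x)$ and $M_t(y)$ come from starting phases $x$ and $y$ and the
same noise, then $\E|M_t(x)-M_t(y)|\le2|x-y|$.
\item[(c)] From any pair of starting phases,
$|\E M^1_tM^2_t|\le c\,\|M^1_t\|_2\|M^2_t\|_2$.
\item[(d)] The limit $\ri$ exists and $|\ri|\le c$. In the stationary state,
$\E M_t^2=\eps^2t$ and $\E M^1_tM^2_t=\ri\eps^2t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start at $x$, and let $\tau_k$ be the time at which $\phi$ reaches the integer
$k>x$. By the Markov property,
\[
\E[\tau_k\mid\mathcal F_t]=t\wedge\tau_k+k-\phi_{t\wedge\tau_k}
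=k-x-M_{t\wedge\tau_k},
\]
where $\mathcal F_t$ is generated by all three noises. Since
$\sup_{s\le t}|\phi_s|$ has all moments, letting $k\to\infty$ shows that $M$ is a
martingale.

(a) Successive passage times are independent. Hence the variance of the passage
time from $x$ to $y$ has the form $w(y)-w(x)$, with $w$ nondecreasing and
$w(k)=\eps^2k$ at integers. In particular $|w(x)-\eps^2x|\le\eps^2$. Splitting the
variance of $\tau_k$ by conditioning on $\mathcal F_t$ gives
\[
w(k)-w(x)=\E M_{t\wedge\tau_k}^2+\E[w(k)-w(\phi_{t\wedge\tau_k})].
\]
So $\E M_t^2=\E w(\phi_t)-w(x)$, and the first estimate follows from
$\E\phi_t=x+t$. Write $A=\langle M\rangle$. The first estimate, restarted at time
$s$, and an integration by parts give
\[
\E A_t^2=2\,\E\int_0^t(A_t-A_s)\,dA_s
\le2\eps^2\Big(2\,\E A_t+\int_0^t\E A_s\,ds\Big)\le\eps^4(t^2+8t+8).
\]
Together with $\E A_t\ge\eps^2(t-2)$, this yields the second estimate. The third
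follows by the Burkholder--Davis--Gundy inequality.

(b) Solutions driven by the same noise keep their order. Their difference in
$\phi$ therefore has a constant sign, and its mean is $y-x$ at all times.

(c) By martingale representation, $M^i=\int g_i\,dW^i$. Thus
$\E M^1_tM^2_t=c\,\E\int_0^tg_1g_2\,ds$, and the Cauchy--Schwarz inequality applies.

(d) Martingales with stationary increments have variances and covariances linear
in $t$. By (a), the variance has slope $\eps^2$. Since $|n_i-T-M^i_T|\le1$, the
ratio of the two slopes is $\lim_{T\to\infty}\rho_T$. It is bounded using (c).
\end{proof}

\subsection{An effective PRC}

Let $\mu$ be the stationary law of $\Delta=\phi^1-\phi^2$ on the circle
$\mathbb R/\mathbb Z$. Integrals without limits are over this circle. Define
\[
\HH=\Big\{h(x)=\sum_{k\ge0}h_k\cos2\pi kx\;:\;h_k\ge0,\ \sum_kh_k\le c\Big\},
\qquad p_h=\frac{N_h}{1-h},
\]
where $N_h$ makes $p_h$ a probability density. Expanding in powers of $h$ shows
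that $1-c\le N_h\le1$ and that $p_h$ has nonnegative Fourier coefficients.

Consider a sequence of models with $\eps\to0$, and a function $h\in\HH$ for each.
We say that $h$ \emph{describes} the models if
\begin{equation}\label{e.describe}
1-\ri-N_h\to0\qquad\text{and}\qquad
\sup_{\mathrm{Lip}(g)\le1}\Big|\int g\,d\mu-\int g\,p_h\Big|\to0 .
\end{equation}
The weak-noise limit of a fixed PRC is described by $h=c\,h_Z$, where
\begin{equation}\label{e.hZ}
h_Z(x)=\frac{\int_0^{2\pi}Z(\theta)Z(\theta+2\pi x)\,d\theta}
{\int_0^{2\pi}Z(\theta)^2\,d\theta}.
\end{equation}
This is the result of~\cite{NAK,ME,AE11}; Section~\ref{s.weak} gives a short proof.
For general models we can no longer compute $h$ from \eqref{e.hZ}, but some member
of $\HH$ still works.

\begin{proposition}\label{p.effective}
Every sequence of models with $\eps\to0$ is described by some sequence of
functions $h\in\HH$.
\end{proposition}

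The difficulty is that $\mu$ and the covariance of the phase increments may both
have fine structure, so their product cannot be averaged factor by factor. We get
around this by observing the increments at a scale where $\mu$ has almost no
structure. Such a scale is found by the energy pigeonhole argument familiar from
regularity lemmas.

\begin{proof}
For a duration $\tau>0$, put $\ell=\eps\sqrt\tau$ and $D=M^1_\tau-M^2_\tau$. Given
a bounded measurable $g$ on the circle, take a periodic $f$ with $f''=g-\int g$.
Stationarity and the martingale property give
$\E[f(\Delta+D)-f(\Delta)-f'(\Delta)D]=0$, where $\Delta$ is taken at time $0$. By
Taylor's formula and Lemma~\ref{l.moments}(d),
\begin{equation}\label{e.taylor}
\E\Big[D^2\int_0^12(1-s)\,g(\Delta+sD)\,ds\Big]=2(1-\ri)\,\ell^2\int g .
\end{equation}

\emph{Step 1: a density bound.} Take $\tau=4$. Conditionally on the initial phases,
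parts (a) and (c) of Lemma~\ref{l.moments} give $\E D^2\ge4(1-c)\eps^2$ and
$\E D^4\le C\eps^4$. So there is $R=R(c)$ with
$\E[D^2;|D|\le R\eps]\ge2(1-c)\eps^2$, again conditionally. For an arc $I$, let $g$
in \eqref{e.taylor} be the indicator of the $R\eps$-neighborhood of $I$. This gives
$\mu(I)\le C(|I|+\eps)$. Let $\gamma_\delta$ be the centered normal density with
standard deviation $\delta$, wrapped onto the circle, and put
$\mu_\delta=\mu*\gamma_\delta$. Summing over intervals of length $\delta$, we obtain
\begin{equation}\label{e.density}
\mu_\delta\le C,\qquad|\mu_\delta'|\le C/\delta\qquad(\eps\le\delta\le1).
\end{equation}

\emph{Step 2: choice of scale.} Let $L=\lfloor\sqrt{\log(1/\eps)}\rfloor$ and
$\delta_j=L^{3j}\eps$ for $0\le j\le L$. Then $L\to\infty$ and $\delta_L\to0$. The
Fourier coefficients of $\gamma_\delta$ are positive and nonincreasing in
$\delta$. Since $(a-b)^2\le a^2-b^2$ for $0\le b\le a$, Parseval's identity gives
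\[
\sum_{j<L}\|\mu_{\delta_j}-\mu_{\delta_{j+1}}\|_2^2\le\|\mu_\eps\|_2^2\le C .
\]
Choose the $j$ with the smallest summand. From now on, take $\ell=L\delta_j$, so
that $\tau\ge L^2$, and write $p=\mu_{L^2\ell}$. Then
\begin{equation}\label{e.gap}
\|\mu_{\ell/L}-p\|_2\le CL^{-1/2},\qquad|p'|\le\frac C{L^2\ell}.
\end{equation}

\emph{Step 3: a positive definite covariance.} Let $X_i(x)=M^i_\tau(x)/\ell$, a
periodic function of the starting phase $x$. The two cells are independent given
$B^0$, so
\[
Q(x,y):=\E[X_1(x)X_2(y)]=\E[U(x)U(y)],\qquad U(x)=\E[X_1(x)\mid B^0].
\]
Lemma~\ref{l.moments}(a) gives $|\E X_i(x)^2-1|\le2L^{-2}$ and $\|X_i(x)\|_4\le C$.
By part (b) and the inequality
$\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$,
\begin{equation}\label{e.modulus}
|Q(x,y)-Q(x',y')|\le C\Big(\frac{|x-x'|+|y-y'|}\ell\Big)^{1/3}.
\end{equation}
Put $H(x)=\int Q(y+x,y)\,dy$. This function is even and has the modulus of
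continuity in \eqref{e.modulus}. Its Fourier coefficients are
$\E|\hat U(k)|^2\ge0$, and so they sum to $H(0)$. By part (c),
$H(0)\le c(1+2L^{-2})$. Therefore
\[
h=\frac{H*\gamma_{L\ell}}{1+2L^{-2}}\in\HH .
\]

\emph{Step 4: averaging over a cycle.} Suppose $|g|\le1$ and
$\mathrm{Lip}(g)\le1/(L\ell)$. Since $\E|D|^3\le C\ell^3$, replacing $g(\Delta+sD)$
by $g(\Delta)$ in \eqref{e.taylor} costs $O(\ell^2/L)$. Conditioning on the initial
phases, we find
\[
\E\big[g(\Delta)\big(1-Q(\phi^1_0,\phi^2_0)\big)\big]=(1-\ri)\int g+O(L^{-1}).
\]
By stationarity, the left side may equally be evaluated at any time $s\in[0,1]$. At
that time $\phi^i_s=\phi^i_0+s+M^i_s$, with $\E|M^i_s|\le\eps\le\ell/L$. By
\eqref{e.modulus}, dropping the terms $M^i_s$ costs $O(L^{-1/3})$. Integration over
$s$ then turns $Q$ into $H$:
\begin{equation}\label{e.weakform}
\int g\,(1-H)\,d\mu=(1-\ri)\int g+O(L^{-1/3}).
\end{equation}

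\emph{Step 5: separation of scales.} On the left of \eqref{e.weakform}, replace
$\mu$ by $\mu_{\ell/L}$, and then by $p$. The total cost is $O(L^{-1/3})$, by
\eqref{e.modulus} and \eqref{e.gap}. Now take $g=g_0*\gamma_{L\ell}$ for any
measurable $g_0$ with $|g_0|\le1$; this $g$ meets the conditions of Step~4. By the
bound on $p'$,
\[
\int g\,(1-H)\,p=\int g_0\,\big[((1-H)p)*\gamma_{L\ell}\big]
=\int g_0\,(1-h)\,p+O(L^{-1}).
\]
Taking the supremum over $g_0$ gives $\|(1-h)p-(1-\ri)\|_1=O(L^{-1/3})$. Divide by
$1-h\ge1-c$ and use $\int p=1$. This shows that $1-\ri=N_h+O(L^{-1/3})$ and
$\|p-p_h\|_1=O(L^{-1/3})$. Finally, $p$ is $\mu$ smoothed at a scale of at most
$\delta_L\to0$, so \eqref{e.describe} holds.
\end{proof}

\subsection{An extremal property of the first harmonic}

We next ask how concentrated $p_h$ can be. If $h=h_0+h_1\cos2\pi x$, then $p_h$ is
a wrapped Cauchy density. At a given peak height, no other choice of $h$ does
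better on any centered arc.

\begin{proposition}\label{p.extremal}
For every $h\in\HH$ and $0\le a\le1/2$,
\[
\int_{-a}^ap_h(x)\,dx\;\le\;F_{p_h(0)}(a).
\]
\end{proposition}

We begin with a comparison of single harmonics.

\begin{lemma}\label{l.sine}
Let $0<a\le1/2$, and let $k\ge1$ be an integer with $\sin\pi ka\ne0$. For $x$
uniform on $[0,a]$, the variable $|\sin\pi kx|/|\sin\pi ka|$ is stochastically at
least as large as $\sin\pi x/\sin\pi a$.
\end{lemma}

\begin{proof}
The second variable is at most $1$, so it suffices to compare distribution
functions at levels $0\le s<1$. For $A>0$ with $\sin A\neq0$, let $\Lambda(A)$ be
the fraction of $[0,A]$ on which $|\sin y|\le s|\sin A|$. With $A_0=\pi a$, we must
show that $\Lambda(kA_0)\le\Lambda(A_0)$.

On $(0,\pi/2]$ we have $\Lambda(A)=\arcsin(s\sin A)/A$. The numerator vanishes at
$0$. It is concave, because its derivative is nonnegative and has square
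$1-(1-s^2)/(1-s^2\sin^2A)$. Hence $\Lambda$ is nonincreasing on $(0,\pi/2]$.

Write $kA_0=j\pi/2+t$, with $j$ odd and $|t|<\pi/2$. Then $|\sin kA_0|=\cos t$.
Between $j\pi/2$ and $kA_0$ we have $|\sin y|\ge\cos t$, so that stretch does not
meet the sublevel set. Each of the $j$ quarter periods in $[0,j\pi/2]$ contributes
a length $\arcsin(s\cos t)$. Thus
\[
\Lambda(kA_0)=\frac{\arcsin(s\cos t)}{\pi/2+t/j}.
\]
If $t\ge0$, this is at most $\Lambda(\pi/2)\le\Lambda(A_0)$. If $t<0$, put
$A_1=\pi/2+t/j=kA_0/j$. Since $\sin A_1=\cos(t/j)\ge\cos t$, we have
$\Lambda(kA_0)\le\Lambda(A_1)$. Moreover $k\pi/2\ge kA_0>(j-1)\pi/2$ forces
$k\ge j$. So $A_0\le A_1<\pi/2$, and $\Lambda(A_1)\le\Lambda(A_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.extremal}]
Put $u=p_h(0)$. Then
\begin{equation}\label{e.psi}
p_h=\frac u{1+\psi},\qquad\psi(x)=\sum_{k\ge1}b_k\sin^2\pi kx,\qquad
b_k=\frac{2h_k}{1-h(0)}\ge0 .
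\end{equation}
In particular $u\ge1$. If $u=1$ the density is uniform and the claim is an
equality, so assume $b:=u^2-1>0$. We must show that
\[
R(a)=\int_0^a\Big(\frac1{1+\psi(x)}-\frac1{1+b\sin^2\pi x}\Big)dx
\]
is nonpositive. Both densities are normalized, so $R(0)=R(1/2)=0$. Suppose that
$R$ has a positive maximum at $a\in(0,1/2)$. Then $R'(a)=0$, that is,
\[
\psi(a)=b\sin^2\pi a=:m>0 .
\]
The weights $t_k=b_k\sin^2(\pi ka)/m$ sum to $1$, and
\[
\psi(x)\ge\sum_{k:\,t_k>0}t_k\,m\,\frac{\sin^2\pi kx}{\sin^2\pi ka}.
\]
The function $z\mapsto1/(1+z)$ is convex and decreasing. Jensen's inequality and
then Lemma~\ref{l.sine} give
\[
\int_0^a\frac{dx}{1+\psi(x)}
\le\sum_{k:\,t_k>0}t_k\int_0^a
\Big(1+m\,\frac{\sin^2\pi kx}{\sin^2\pi ka}\Big)^{-1}dx
\le\int_0^a\frac{dx}{1+b\sin^2\pi x}.
\]
This says that $R(a)\le0$, a contradiction.
\end{proof}

\section{Correlation over finite timescales}

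\subsection{From phase differences to spike counts}

With $v$, $Y$ and $V$ as in \eqref{e.window}, define the kernel
\[
K(x)=\E\big[(Y-d(x))_+-Y^2\big].
\]
It is $1$-Lipschitz and has mean zero. Direct integration gives
\begin{equation}\label{e.K}
\int Kp_h=\E\Big[\int_0^Y\!\!\int_{-a}^ap_h(x)\,dx\,da-Y^2\Big],\qquad
\hat K(k)=\frac{\E\sin^2\pi kY}{\pi^2k^2}\quad(k\ne0).
\end{equation}
Because $Y\le1/2$, we also have $\E Y^2\le V$, $\E Y\le2V$ and $\int|K|\le2V$.

For a fixed PRC and a window shorter than a period, the next formula is the one
in~\cite{AE11}. We need it for all models and windows.

\begin{lemma}\label{l.counts}
If $h$ describes a sequence of models with $\eps\to0$, then
\begin{equation}\label{e.counts}
\sup_{T>0}\Big|\rho_T-\frac{\ri v+\int Kp_h}V\Big|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Choose any window $T$ for each model. Passing to a subsequence, we may assume that
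$v\to v_0\in[0,\infty]$, that $T\to t_0$ modulo $1$, and that $\ri\to\rho$. With
the sawtooth $\beta(x)=x-\lfloor x\rfloor-1/2$, the centered counts are
\begin{equation}\label{e.saw}
n_i-T=M^i_T+\beta(\phi^i_0)-\beta(\phi^i_0+T+M^i_T).
\end{equation}
If $v_0=\infty$, both terms in \eqref{e.counts} tend to $\rho$, by
Lemma~\ref{l.moments}(d).

Suppose $v_0<\infty$. Along a further subsequence,
$(\phi^1_0,\phi^2_0,M^1_T,M^2_T)$ converges in law, with phases taken modulo $1$,
to some $(\varphi_1,\varphi_2,\xi_1,\xi_2)$. Write $\zeta=\varphi_1-\varphi_2$. The
limit has three properties.

First, delaying the window by $s\in[0,1]$ leaves the law unchanged. Up to errors of
$O(\eps)$ in $L^2$, it adds $s$ to both phases and does not change the martingale
increments. Hence $\varphi_2$ is uniform and independent of $(\zeta,\xi_1,\xi_2)$.

Second, Lemma~\ref{l.moments}(a) shows that $\langle M^i\rangle_T\to v_0$ in $L^2$,
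uniformly in the starting phases. A continuous martingale is a Brownian motion run
on the clock of its quadratic variation~\cite{RY}. So each $\xi_i$, taken
separately, is $N(0,v_0)$ and independent of $\zeta$. Fourth moments are bounded,
so $\E\xi_1\xi_2=\rho v_0$.

Third, by stationarity, $\zeta+\xi_1-\xi_2$ has the same law as $\zeta$ modulo $1$.

By the first property, the limit almost surely avoids the jumps of $\beta$ in
\eqref{e.saw}, so the second moments of \eqref{e.saw} converge. Put
$q(x)=d(x)(1-d(x))$. We integrate out $\varphi_2$ using $\int\beta=0$ and
$\int\beta(y)\beta(y+x)\,dy=\frac1{12}-\frac12q(x)$. With the third property, this
gives
\begin{align*}
\mathrm{Var}(n_i)&\to v_0+\E q(t_0+\xi_i)=\lim V,\\
\mathrm{Cov}(n_1,n_2)&\to\rho v_0+
\E\big[\tfrac12q(\zeta+t_0+\xi_1)+\tfrac12q(\zeta-t_0-\xi_2)-q(\zeta)\big].
\end{align*}
Since $q(x)=|x|-x^2$ on $[-1,1]$, we have the identity
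\[
\tfrac12q(x+y)+\tfrac12q(x-y)-q(x)=(d(y)-d(x))_+-d(y)^2 .
\]
By the second property and \eqref{e.describe}, the limiting covariance is
therefore $\lim(\ri v+\int Kp_h)$. This proves the claim unless $\lim V=0$, which
happens only if $v_0=0$ and $t_0=0$.

In that last case we show that both terms in \eqref{e.counts} tend to zero. Put
$r=d(T)+\sqrt v\to0$. Then $v$ and $\E Y^2$ are at most $r^2$, while
$V\ge\E Y/2\ge r/C$. So the second term is $O(r)$.

For the first term, let $m_i$ be $n_i$ minus the integer nearest to $T$. We have
just seen that $\E m_i^2\to0$. Since $m_i$ is an integer,
$P:=\Pr(m_i\ne0)\to0$. Gaussian hypercontractivity~\cite{Nelson,Neveu} states that
\[
\E|f_1(W^1)f_2(W^2)|\le\|f_1(W^1)\|_{1+c}\,\|f_2(W^2)\|_{1+c}
\]
for any functionals of two Brownian motions with correlation $c$. Apply it to cells
started at phase $0$ and counted in $(t,t+T]$, and let $t\to\infty$. By
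Section~\ref{s.basic}, the inequality passes to the stationary counts. H\"older's
inequality now gives
\[
|\E m_1m_2|\le P^{(1-c)/(1+c)}\,\E m_1^2,\qquad(\E m_1)^2\le P\,\E m_1^2 .
\]
Hence $\rho_T\to0$.
\end{proof}

\subsection{The bounds and the oscillators that attain them}

We can now prove Theorem~\ref{t.main}. Differentiating \eqref{e.FJ} and carrying
out the integral over $a$ gives
\begin{equation}\label{e.Jprime}
J'(u)=\E\,\frac{\log\big(1+(u^2-1)\sin^2\pi Y\big)}{\pi^2(u^2-1)},\qquad
0\le J'(u)\le\frac{\E\sin^2\pi Y}{\pi^2}\le V .
\end{equation}

\subsubsection*{Part (i): the bounds}

It suffices to prove \eqref{e.main} with an error $o(1)$, uniform in $T$, along an
arbitrary sequence of models with $\eps\to0$. Take $h$ from
Proposition~\ref{p.effective}. Since $h(0)\le c$,
\begin{equation}\label{e.peak}
p_h(0)=\frac{N_h}{1-h(0)}\le\frac{1-\ri}{1-c}+o(1).
\end{equation}
By \eqref{e.K}, Proposition~\ref{p.extremal} and \eqref{e.Jprime},
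\begin{equation}\label{e.chain}
0\le\int Kp_h\le J(p_h(0))\le J\Big(\frac{1-\ri}{1-c}\Big)+o(1)\,V .
\end{equation}
The first inequality holds because $K$ and $p_h$ both have nonnegative Fourier
coefficients. Lemma~\ref{l.counts} completes the proof.

\subsubsection*{Part (ii): attainment}

For $0\le S\le1$ and an integer $k\ge1$, consider
\begin{equation}\label{e.hSk}
h(x)=c\,\big(S+(1-S)\cos2\pi kx\big),\qquad N_h=\sqrt{(1-c)(1+c-2cS)} .
\end{equation}
As $S$ runs from $0$ to $1$, $1-N_h$ runs from $1-\sqrt{1-c^2}$ to $c$.

If $k=1$, then $p_h$ is wrapped Cauchy and $h(0)=c$. So for models described by
$h$, the last two steps of \eqref{e.chain} are equalities up to $o(1)V$, and the
upper bound is attained uniformly in $T$. By \eqref{e.hZ}, the weak-noise limit of
$Z_\alpha$ is of this kind, with $S=2(1-\alpha)^2/(3-6\alpha+4\alpha^2)$. This $S$
is the weak-noise correlation gain found in~\cite{BST}.

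For general $k$, the Fourier coefficients of $p_h$ are supported on multiples of
$k$ and sum to $p_h(0)\le C$. Since $\sin^2z\le|z|$, \eqref{e.K} gives
$\int Kp_h\le C\,\E Y/k\le CV/k$. So the lower bound is approached uniformly in $T$
as $k\to\infty$.

It remains to realize every function \eqref{e.hSk} by models. It equals $c\,h_Z$
for $Z=\sqrt S+\sqrt{2(1-S)}\cos k\theta$. This $Z$ may not vanish at $0$, but it
is an $L^2$ limit of smooth periodic functions that do. Along such an
approximation, $h_Z$ and $p_{ch_Z}$ converge uniformly. Taking the noise weak
enough for each approximant gives a sequence of models described by $h$. A
diagonal choice, with $k\to\infty$, handles the lower bound.

\subsubsection*{Part (iii): uniqueness}

Here $h=c\,h_Z$ and $Y\to y=d(T)>0$. Equality in the limit, together with
Proposition~\ref{p.extremal}, forces $\int_{-a}^ap_h=F_{p_h(0)}(a)$ for all
$a\le y$. In the notation of \eqref{e.psi}, this means that
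$\psi(x)=b\sin^2\pi x$ on $[0,y]$. Divide by $\sin^2\pi x$ and let $x\to0$. Fatou's
lemma gives $\sum k^2b_k<\infty$, and dominated convergence then gives
$\sum k^2b_k=b$. Hence
\[
\sum_{k\ge2}b_k\big(k^2\sin^2\pi y-\sin^2\pi ky\big)=0 .
\]
Each bracket is strictly positive, so $Z$ has no harmonic beyond the first. Since
$Z(0)=0$, it is a linear combination of $1-\cos\theta$ and $\sin\theta$. Every such
combination is a multiple of some $Z_\alpha(\pm\theta)$. \qed

\subsection{How early can the switch occur?}

Theorem~\ref{t.main} extends the reversal seen in~\cite{BST} to arbitrary
competitors, and limits how soon it can be completed. Let $s_*=1.278\ldots$ solve
$s=1+e^{-s}$, and put $v_*=s_*/(2\pi^2)\approx0.0648$.

\begin{theorem}\label{t.switch}
Fix $0<c<1$ and take $Z_\alpha$ in the weak-noise limit, with CV equal to $\eps$.
Compare it with any sequence of models that have the same firing rate, CV equal to
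$(1+o(1))\eps$, and a value of $\ri$ that is larger by at least a fixed positive
amount.
\begin{enumerate}
\item[(i)] At each fixed noninteger $T$, the competitor eventually has the smaller
$\rho_T$. For any $v_1<v_*$, it eventually has the smaller $\rho_T$ at all windows
$T\in\{\frac12,\frac32,\dots\}$ with $T\le v_1/\eps^2$.
\item[(ii)] Let $v_1>v_*$, and let $c$ be small enough in terms of $v_1$. If the
competitor is $Z_{\alpha'}$ at weak noise, with $\alpha'<\alpha$, then it
eventually has the larger $\rho_T$ at all $T\ge v_1/\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1-\sqrt{1-c^2}\le\rho\le c$, the number $u=(1-\rho)/(1-c)$ satisfies
$0\le u^2-1\le2c/(1-c)$. The quotient in \eqref{e.Jprime} is nonincreasing in $u$.
As a function of $\sin^2\pi Y$, it is concave and vanishes at $0$. Therefore
\[
\pi^2J'(u)\ge\frac{1-c}{2c}\log\frac{1+c}{1-c}\;\E\sin^2\pi Y
\ge(1-c)\,\E\sin^2\pi Y .
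\]
Put $s=2\pi^2v$, so that $2\,\E\sin^2\pi Y=1-e^{-s}\cos2\pi T$. Differentiating
\eqref{e.Gamma}, we obtain on this range of $\rho$
\begin{equation}\label{e.slope}
s-\frac{1+e^{-s}}{1-c}\;\le\;2\pi^2V\,\Gamma_T'(\rho)\;\le\;s-1+e^{-s}\cos2\pi T .
\end{equation}
Note that $V\le v+1/4$. Also, $\Gamma_T(\rho)$ is a continuous function of $\rho$,
of $v\in[0,\infty]$ and of $T$ modulo $1$, except where $v=d(T)=0$. The windows in
(i) and (ii) stay away from that set. Hence the difference between the two CVs
changes $\Gamma_T$ by only $o(1)$, uniformly over these windows.

For the windows in (i), $V$ is bounded and the right side of \eqref{e.slope} is
eventually below a negative constant. So $\Gamma_T(\ri)$ is smaller for the
competitor by a fixed amount. Up to $o(1)$, the competitor lies on or below the
curve and $Z_\alpha$ lies on it, by Theorem~\ref{t.main}. This proves (i).

For (ii), put $s_1=2\pi^2v_1$ and take $c<1-(1+e^{-s_1})/s_1$. For $s\ge s_1$, the
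left side of \eqref{e.slope} is at least a positive multiple of $s$. So
$\Gamma_T'$ is bounded below by a positive constant. Both models lie on the curve
up to $o(1)$, and the claim follows.
\end{proof}

\section{Summary and discussion}

Our question was whether a freely chosen PRC can escape the exchange between
short- and long-timescale correlation found in~\cite{BST}. For identical phase
oscillators with white-noise input, at fixed $0<c<1$ and in the limit of regular
firing, the answers are as follows.

\begin{enumerate}
\item The firing rate, the CV and $\ri$ bound the count correlation in every
window. The bound is sharp for $1-\sqrt{1-c^2}\le\ri\le c$.

\item Each $Z_\alpha$ attains the bound in all windows at once. Extra harmonics and
noise-dependent fine structure bring no gain at the same $\ri$.

\item A gain over $Z_\alpha$ at long times is paid for at every fixed noninteger
window, and at half-integer windows up to about $0.0648/\mathrm{CV}^2$ ISIs. No
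larger constant works for all $c$.
\end{enumerate}

These findings give the intermediate members of \eqref{e.family} a meaning beyond
interpolation. If a pair of regularly firing cells must deliver correlation both
to a coincidence detector and to an integrator, then each $\alpha$ is an optimal
compromise between the two readouts.

Below the Type II value of $\ri$ the bounds remain valid, but we have not found the
optimum. The sinusoid can be beaten there in short windows. For example,
$Z=\sum_{k\le m}\sin k\theta$ has $h_Z\to0$ almost everywhere as $m\to\infty$. Its
weak-noise value of $\ri$ then tends to $0$, while the initial slope $p_h(0)-1$ of
the weak-noise $\rho_T$ tends to $c/(1-c)$. This exceeds the sinusoid's slope,
$\sqrt{(1+c)/(1-c)}-1$.

Finally, our results are asymptotic in the CV. The proof gives no explicit rate for
$\eta_c$, and no numerical guarantee at a CV such as $0.5$. It also uses the fact
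that a common input preserves the order of phases, in Lemma~\ref{l.moments}(b).
Models with a voltage reset or with several variables need not have this property,
and we do not know whether the same uniform bound holds for them.

\section{Appendix}

This appendix supplies two standard ingredients. Constants here may depend on the
model in Section~\ref{s.basic}, and on $Z$ in Section~\ref{s.weak}.

\subsection{Passage times and the stationary state}\label{s.basic}

The generator of one cell is
$\mathcal L=\omega\partial_\theta+\frac{\sigma^2}2(Z\partial_\theta)^2$. Since
$ZZ'+\lambda Z^2\ge-Z'^2/(4\lambda)$, for large $\lambda$ we have
\[
\mathcal Le^{\lambda\theta}
=\lambda e^{\lambda\theta}\Big(\omega+\frac{\sigma^2}2(ZZ'+\lambda Z^2)\Big)
\ge\frac{\lambda\omega}2e^{\lambda\theta}.
\]
A path started in $[0,2\pi]$ stays nonnegative. By Dynkin's formula, the mean
passage time from $x$ to $y$ is therefore $O(y-x)$ for $0\le x<y\le2\pi$. It is
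also positive, so $\Phi$ is continuous and strictly increasing. The uniform bound
on the mean and the Markov property give exponential tails for passage times.

Choose $\theta_*$ with $Z(\theta_*)\ne0$. Because $c<1$, the generator of the pair
is uniformly elliptic on a disc around $(\theta_*,\theta_*)$, and the two inputs
can be controlled independently. From any starting point, give each cell zero input
until it reaches $\theta_*$, and then hold it there with the input
$-\omega/(\sigma Z(\theta_*))$. The support theorem~\cite{SV} says that the
diffusion follows any such controlled path, to any accuracy, with positive
probability. By the Feller property and compactness, the probability of lying in a
smaller concentric disc at time $2\pi/\omega$ is bounded below over all starting
points. On that smaller disc, ellipticity gives a positive lower bound on the
transition density over a unit of time.

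This is Doeblin's condition. The stationary law is therefore unique, and is
approached in total variation from every initial state. Moments of the counts in a
window of fixed length are bounded functions of the state at the start of the
window, so they converge too. The same control shows that a window is empty with
positive probability. Hence $\mathrm{Var}(n_i)>0$, and $\rho_T$ is well defined.

\subsection{The weak-noise limit for a fixed PRC}\label{s.weak}

We verify \eqref{e.describe} for $h=c\,h_Z$. The It\^o drift of $\theta$ is
$\omega+O(\sigma^2)$. In our time units, Dynkin's formula then gives
$\omega=2\pi+O(\sigma^2)$ and $\Phi(\theta)=\theta/2\pi+O(\sigma^2)$ uniformly, with
$\sigma\to0$. Thus
\[
M^i_1=\frac\sigma{2\pi}\int_0^1Z(\theta_i)\,dW^i+O(\sigma^2).
\]
Write $Z_i=Z(\theta_i)$ and $Z_i'=Z'(\theta_i)$. By Lemma~\ref{l.moments}(d),
\begin{equation}\label{e.weakmoments}
\eps^2=\frac{\sigma^2}{4\pi^2}\big(\E Z_1^2+O(\sigma)\big),\qquad
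\ri\eps^2=\frac{\sigma^2}{4\pi^2}\big(c\,\E Z_1Z_2+O(\sigma)\big).
\end{equation}
For a smooth periodic function $f$ of $(\theta_1-\theta_2)/2\pi$, stationarity gives
\[
\E\big[2\pi(Z_1Z_1'-Z_2Z_2')f'+(Z_1^2+Z_2^2-2cZ_1Z_2)f''\big]=0 .
\]
Any weak limit of the stationary laws is invariant under the noiseless flow, which
rotates both phases together. Averaging over this rotation removes the first term
and leaves $\int(1-h)f''\,d\mu_0=0$, where $\mu_0$ is the corresponding limit of
$\mu$. So $(1-h)\mu_0$ is a multiple of Lebesgue measure, and $\mu_0$ has density
$p_h$. By \eqref{e.weakmoments}, $\eps/\sigma$ has a positive limit and
$1-\ri\to\int(1-h)p_h=N_h$, as required.

\end{document}
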